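\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{Bias and variance of the Bayesian mean, by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many models of perception, a stimulus is encoded in noisy signals and then estimated by its posterior mean. For $n$ independent signals, which may have different distributions, Prat-Carrabin and Woodford express the bias and the variance of this decoder through the prior and the Fisher information, up to errors of order $n^{-3/2}$. We give a short proof of their result, including the error bounds. It applies one integration-by-parts identity to three monomials: one localizes the posterior, one yields the variance, and one completes the calculation of the bias. The proof needs no maximum-likelihood estimator, Laplace approximation, or central limit theorem. All remainders are bounded in expectation, with Taylor's formula and H\"older's inequality.
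\end{abstract}

\section{Introduction}
Encoding-decoding models trace the errors of perception to two sources: what the observer expects, and how precisely each stimulus is represented. Wei and Stocker used such models to explain biases directed away from probable stimuli \cite{WS15}, and to relate bias to discriminability \cite{WS17}. Prat-Carrabin and Woodford \cite{PW} separated the two sources in a general formula for the bias of the Bayesian mean, on which their predictions for different tasks rest. Hahn and Wei \cite{HW} develop a related decomposition.

In statistics, this bias goes back to Hartigan \cite{Hartigan}, and Gusev \cite{Gusev} established expansions of the moments of Bayes estimators for identically distributed observations (see also Ref.~\cite{BH}). The derivation in Ref.~\cite{PW}, like the later ones in Refs.~\cite{MY,SMK}, passes through the maximum-likelihood estimator (MLE). Two integrals are expanded around the MLE by Laplace's method, their ratio is expanded again around the true stimulus, and the bias of the MLE \cite{CS} is added. To complete such a derivation, one must also bound the expectations of its remainders, which contain the MLE and the reciprocal of a random curvature.

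Here we replace the MLE by a random draw from the posterior. Its average is exactly that of the Bayesian mean, and integration by parts gives equations for its moments directly. The identity we use is a form of Stein's identity, which was applied to posterior expansions by Woodroofe \cite{Woodroofe} and Weng \cite{Weng}. It is also the stationarity condition of the Langevin diffusion, the viewpoint of Mou et al.\ \cite{Mou} and Yano \cite{Yano}. Below, we state the result and outline the argument, and then compare it with these works. The complete proof is Section~\ref{sec:proof} of the Supplementary Materials.

\section{Bias and variance of the Bayesian mean}
A stimulus takes values in an open interval, with prior density $\pi$. A stimulus $y$ elicits independent signals $r=(r_1,\dots,r_n)$, discrete or continuous, with joint density $f(r|y)=\prod_i f_i(r_i|y)$. The densities $f_i$ may depend on $n$. Let $L_i(y)=\ln f_i(r_i|y)$ and $L=\sum_i L_i$, and let $I(y)$ be the Fisher information of $r$. The Bayesian mean is
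\begin{equation}
\hat x(r)=\frac{1}{m(r)}\int y\,\pi(y)f(r|y)\D y,
\quad\text{where } m(r)=\int\pi(y)f(r|y)\D y .
\end{equation}
We fix the true stimulus, $x$, and take expectations conditionally on it. We also fix a neighborhood $U=[x-\delta_0,x+\delta_0]$ in the stimulus space, with $0<\delta_0\le1$. Reference~\cite{PW} asks for smoothness and for sufficiently many moments, and takes the information and the derivatives of $L$ to be of order $n$. We use the following precise conditions.

\paragraph{(A1) Smoothness.}
On $U$, the prior is positive and $C^2$, the support of $f_i(\cdot|y)$ does not depend on $y$, and $L_i$ is $C^4$. The usual differentiations under the integral sign are allowed, so that, at $x$,
\begin{equation}\label{eq:info}
\E L'=0,\qquad I=\E[(L')^2]=-\E L'',\qquad I'=-\E L'''-\E[L'L''].
\end{equation}
(The last relation is the derivative of $I(y)=-\int L''(y)f(r|y)\D r$.)

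\paragraph{(A2) Moments.}
We have $I(x)\ge cn$ for some $c>0$. With $M_i=\max_{1\le k\le4}\sup_U|L_i^{(k)}|$, there are $p\ge4$ and $s>2+2/p$ such that
\[
\sum_i\E M_i^p=O(n)\qquad\text{and}\qquad\int|y|^s\pi(y)\D y<\infty .
\]
For instance, $p=4$ and $s=3$ suffice.

\paragraph{(A3) Identifiability.}
The signals can tell $x$ from the stimuli that are a fixed distance away. That is, for all fixed $\delta>0$ and $k>0$, there are sets $A_n$ such that
\[
P(r\notin A_n|x)+\int_{|y-x|>\delta}P(r\in A_n|y)\,\pi(y)\D y=O(n^{-k}).
\]

Condition (A3) is a testing condition of the classical kind \cite{Schwartz}. It replaces the premise of Laplace's method, that distant stimuli have a much smaller likelihood, and it follows from that premise (Section~\ref{sec:ident}). Neither (A3) nor the moment of the prior is listed in Ref.~\cite{PW}, but the result is false if either is omitted (Section~\ref{sec:counter}).

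\begin{theorem}
Under {\rm(A1)--(A3)},
\begin{align}
\E[\hat x-x]&=\frac1{I(x)}\left[\frac{\pi'(x)}{\pi(x)}-\frac{I'(x)}{I(x)}\right]+O(n^{-3/2}),\label{eq:bias}\\
\operatorname{Var}\hat x&=\frac1{I(x)}+O(n^{-3/2}).\label{eq:var}
\end{align}
The expected squared error, $\E(\hat x-x)^2$, is also $1/I(x)+O(n^{-3/2})$.
\end{theorem}

In outline, the argument is as follows. Let $x+u$ be drawn from the posterior, so that the bias is $\E u$. Up to boundary terms, the derivative of the log-posterior has mean zero at this draw. Expanding it around $x$ gives
\begin{equation}\label{eq:sketch}
I\,\E u\simeq\frac{\pi'}{\pi}+\E[(L''+I)u]+\frac12\,\E L'''\;\E u^2 .
\end{equation}
The same integration by parts shows that $\E[u|r]\simeq L'/I$ and $\E u^2\simeq2/I$. The factor $2$ appears because the draw adds the spread of the posterior to the noise of the encoding. It cancels the $1/2$ of Taylor's formula, and by Eq.~(\ref{eq:info}) the last two terms of Eq.~(\ref{eq:sketch}) sum to $-I'/I$. This is the `encoding effect' of Ref.~\cite{PW}, while the first term is the `prior effect'.

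\section{Discussion}
We have obtained the bias and the variance of the Bayesian mean from a single Taylor expansion, taken at the true stimulus. The consequences drawn in Ref.~\cite{PW} follow as before. For example, with $v=1/I$, the leading term of the bias is $v\pi'/\pi+v'$. For an efficient code, $I\propto\pi^\gamma$, it equals $(1-1/\gamma)v'$, which is their form of Wei and Stocker's law.

Our expansion of the score is modeled on that of Cox and Snell \cite{CS} for the MLE. Applying it to a posterior draw removes the two Laplace expansions, their ratio, and every question about the existence, consistency, and moments of the MLE. It also leaves remainders that are bounded by polynomials in $u$, whose expectations are easily controlled. In Ref.~\cite{PW} the orders of the remainders are counted formally, and in Refs.~\cite{MY,SMK} the required bounds on their expectations are hypotheses.

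Among the uses of integration by parts, Woodroofe \cite{Woodroofe} first makes the likelihood Gaussian by a data-dependent transformation, and Weng \cite{Weng} expands the posterior in Hermite polynomials. We make no comparison with a Gaussian. Our fourth-moment bound is a static counterpart of the diffusion bounds of Mou et al.\ \cite{Mou}, and smooth cutoffs are combined with Stein's method by Rosa \cite{Rosa}. The closest work is that of Yano \cite{Yano}, who obtains second-order expansions and bias formulas for invariant measures of diffusions on compact manifolds, including posteriors. That framework covers many more estimators than ours. It assumes moments of all orders and concentration of the measure in a shrinking neighborhood of the truth, and it gives the bias up to $o(1/n)$. Here the concentration is proved, by the identity that also gives the bias, the stimulus space may be unbounded, and the error is $O(n^{-3/2})$.

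Our result is pointwise in $x$, and it concerns a scalar stimulus. Independence enters only through the moment bounds in Eq.~(\ref{eq:moments}) below. The theorem therefore extends to correlated signals for which these bounds and the remaining assumptions hold, an extension anticipated in Ref.~\cite{PW}.

\begin{thebibliography}{99}
\bibitem{WS15} X.-X. Wei and A. A. Stocker. A Bayesian observer model constrained by efficient coding can explain `anti-Bayesian' percepts. \emph{Nature Neuroscience}, 18:1509--1517, 2015.
\bibitem{WS17} X.-X. Wei and A. A. Stocker. Lawful relation between perceptual bias and discriminability. \emph{PNAS}, 114:10244--10249, 2017.
\bibitem{PW} A. Prat-Carrabin and M. Woodford. Bias and variance of the Bayesian-mean decoder. \emph{Advances in Neural Information Processing Systems}, 34, 2021. arXiv:2105.13705.
\bibitem{HW} M. Hahn and X.-X. Wei. A unifying theory explains seemingly contradictory biases in perceptual estimation. \emph{Nature Neuroscience}, 27:793--804, 2024.
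\bibitem{Hartigan} J. A. Hartigan. The asymptotically unbiased prior distribution. \emph{Ann. Math. Statist.}, 36:1137--1152, 1965.
\bibitem{Gusev} S. I. Gusev. Asymptotic expansions associated with some statistical estimates in the smooth case, I and II. \emph{Teor. Veroyatnost. i Primenen.}, 20:488--514, 1975, and 21:16--33, 1976.
\bibitem{BH} C. A. Bester and C. Hansen. Bias reduction for Bayesian and frequentist estimators. Working paper, 2005.
\bibitem{MY} Y. Miyata and T. Yanagimoto. Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673, 2024.
\bibitem{SMK} M. Sakai, T. Matsuda, and T. Kubokawa. Priors for second-order unbiased Bayes estimators. arXiv:2412.19187, 2024.
\bibitem{CS} D. R. Cox and E. J. Snell. A general definition of residuals. \emph{J. Roy. Statist. Soc. B}, 30:248--275, 1968.
\bibitem{Woodroofe} M. Woodroofe. Integrable expansions for posterior distributions for one-parameter exponential families. \emph{Statistica Sinica}, 2:91--111, 1992.
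\bibitem{Weng} R. C. Weng. A Bayesian Edgeworth expansion by Stein's identity. \emph{Bayesian Analysis}, 5:741--763, 2010.
\bibitem{Mou} W. Mou, N. Ho, M. J. Wainwright, P. Bartlett, and M. I. Jordan. A diffusion process perspective on posterior contraction rates for parameters. arXiv:1909.00966, 2019.
\bibitem{Yano} S. Yano. Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355, 2026.
\bibitem{Schwartz} L. Schwartz. On Bayes procedures. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 4:10--26, 1965.
\bibitem{Rosa} P. Rosa. Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939, 2026.
\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Proof of the asymptotic approximations}\label{sec:proof}
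Draw $r$ from $f(\cdot|x)$, and then draw $Y$ from the posterior given $r$, so that $\hat x=\E[Y|r]$. The symbols $P$, $\E$, and $\|X\|_k=(\E|X|^k)^{1/k}$ refer to this joint law. We call a sequence \emph{negligible} if it is $O(n^{-k})$ for every $k$, and write $X\doteq X'$ if $\|X-X'\|_2$ is negligible. This relation is preserved by expectations and by conditional expectations. Let
\begin{gather*}
\ell=L+\ln\pi,\qquad I=I(x),\qquad S=L'(x),\qquad H=L''(x)+I,\qquad T=\E L'''(x),\\
M=\sum_iM_i,\qquad W=1+|S|+|H|+|L'''(x)-T|+|M-\E M| .
\end{gather*}
By (A2),
\begin{equation}\label{eq:moments}
\|M\|_p=O(n)\qquad\text{and}\qquad\|W\|_4=O(\sqrt n).
\end{equation}
The first bound follows from $M^p\le n^{p-1}\sum M_i^p$. For the second, each quantity between bars in $W$ is a sum of independent centered variables $X_i$, with $|X_i|\le M_i+\E M_i$. Its fourth moment is thus at most $\sum\E X_i^4+3(\sum\E X_i^2)^2=O(n^2)$.

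\subsection{Distant stimuli}
Fix $\delta\in(0,\delta_0)$, to be chosen below independently of $n$. Let $F$ be the event $|Y-x|>\delta$. Define the truncated error $u$ as $Y-x$ outside $F$, and as $0$ on $F$. We first show that the truncation is harmless, by a variant of Schwartz's argument \cite{Schwartz}.

Since $|L'|\le M$ on $U$, we have $f(r|y)\ge f(r|x)/e$ whenever $|y-x|\le\delta_0/(1+M)$. Integrating against the prior gives, for a constant $C$,
\[
w(r):=f(r|x)/m(r)\le C(1+M).
\]
Let $\tilde\E$ be the expectation when $(r,Y)$ has density $\pi(y)f(r|y)$. Our law has density $w$ with respect to this one, and $\tilde\E w^{p+1}=\E w^p=O(n^p)$. H\"older's inequality, with $q=1+1/p$, gives for every $g(r,Y)\ge0$
\begin{equation}
\E g=\tilde\E[wg]\le O(n)\,(\tilde\E g^q)^{1/q}.
\end{equation}
Taking for $g$ the indicator of $F\cap\{r\in A_n\}$, we see from (A3) that $P(F)$ is negligible. Taking $g=|Y-x|^{s/q}$, we see from (A2) that $\E|Y-x|^{s/q}=O(n)$, where $s/q>2$.

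If a variable $X$ vanishes outside $F$, and $\|X\|_t=O(n)$ for some $t>2$, then $X\doteq0$, because $\|X\|_2\le\|X\|_t\,P(F)^{1/2-1/t}$. This applies to $X=Y-x-u$, and thus
\begin{equation}\label{eq:trunc}
\hat x-x\doteq\E[u|r].
\end{equation}

\subsection{Integration by parts}
Let $\phi$ be a fixed polynomial. Choose a smooth function $\psi$, supported in the interior of $U$, with $\psi(y)=\phi(y-x)$ for $|y-x|\le\delta$. The posterior is proportional to $e^\ell$, and $\int_U(\psi e^\ell)'\D y=0$. Hence $(\psi\ell'+\psi')(Y)$ has mean zero given $r$. This variable differs from $\phi(u)\ell'(x+u)+\phi'(u)$ only on $F$, and by at most a constant times $1+M$. By the preceding paragraph,
\[
\E\big[\phi(u)\ell'(x+u)+\phi'(u)\,\big|\,r\big]\doteq0 .
\]
Define $Q$ and $R$ by
\begin{equation}\label{eq:taylor}
\ell'(x+u)=S-Iu+Q,\qquad Q=\frac{\pi'(x)}{\pi(x)}+Hu+\frac12Tu^2+R .
\end{equation}
We obtain the identity on which the rest of the proof is based:
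\begin{equation}\label{eq:ibp}
I\,\E[u\phi(u)|r]\doteq\E\big[(S+Q)\phi(u)+\phi'(u)\,\big|\,r\big].
\end{equation}
By Taylor's formula, $|R|\le|u|\sup_U|(\ln\pi)''|+\frac12Wu^2+\frac16M|u|^3$. Moreover $|u|\le1$, $M\le W+\E M$, and $|T|\le\E M=O(n)$. There is thus a constant $K$, independent of $n$ and of $\delta$, such that
\begin{equation}\label{eq:QR}
|Q|\le KB\quad\text{and}\quad|R|\le K|u|B,\qquad\text{where } B=1+W|u|+nu^2 .
\end{equation}
We now choose $\delta$ so that $K\delta\le c/2$, with $c$ as in (A2).

\subsection{Concentration of the posterior}
Take $\phi(u)=u^3$ in Eq.~(\ref{eq:ibp}), and average over $r$. By Eq.~(\ref{eq:QR}) and the choice of $\delta$, we have $|S+Q|\le(1+2K)W+\frac12I|u|$. Hence
\[
\tfrac12I\,\|u\|_4^4\le(1+2K)\|W\|_4\|u\|_4^3+3\|u\|_4^2+O(1/n).
\]
Multiplying by $n$, we find that $z=\sqrt n\,\|u\|_4$ satisfies $z^4=O(z^3+z^2+1)$, so $z$ is bounded. It follows that $\|B\|_2\le1+\|W\|_4\|u\|_4+n\|u\|_4^2=O(1)$. By Eq.~(\ref{eq:QR}) and the Cauchy--Schwarz inequality,
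\begin{equation}\label{eq:rem}
\|Q\|_2=O(1)\qquad\text{and}\qquad\E|uQ|+\E|R|=O(n^{-1/2}).
\end{equation}

\subsection{Variance and expected squared error}
Take $\phi(u)=1$ in Eq.~(\ref{eq:ibp}):
\begin{equation}\label{eq:one}
I\,\E[u|r]\doteq S+\E[Q|r].
\end{equation}
By Eq.~(\ref{eq:rem}),
\begin{equation}\label{eq:linear}
\big\|\E[u|r]-S/I\big\|_2=O(1/n).
\end{equation}
The variable $S/I$ has mean zero and standard deviation $I^{-1/2}$. By Eq.~(\ref{eq:trunc}) and the triangle inequality, both $\|\hat x-x\|_2$ and the standard deviation of $\hat x$ are $I^{-1/2}+O(1/n)$. Squaring gives Eq.~(\ref{eq:var}) and the statement about the squared error.

\subsection{Bias}
Equation~(\ref{eq:linear}) and the Cauchy--Schwarz inequality give
\[
\E[Su]=1+O(n^{-1/2})\qquad\text{and}\qquad\E[Hu]=\E[HS]/I+O(n^{-1/2}),
\]
since $S$ and $H$ are functions of $r$ with norms $O(\sqrt n)$. Take $\phi(u)=u$ in Eq.~(\ref{eq:ibp}), and average over $r$:
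\[
I\,\E u^2\doteq\E[Su]+\E[Qu]+1=2+O(n^{-1/2}).
\]
Finally, average Eq.~(\ref{eq:one}), and substitute these values in the expression of $Q$ (Eq.~(\ref{eq:taylor})):
\[
I\,\E[\hat x-x]\doteq\E Q=\frac{\pi'(x)}{\pi(x)}+\frac{\E[HS]+T}{I}+O(n^{-1/2}).
\]
By Eq.~(\ref{eq:info}), $\E[HS]+T=-I'(x)$. Dividing by $I\ge cn$ gives Eq.~(\ref{eq:bias}), and the theorem is proved. \qed

\section{Encodings that are identifiable}\label{sec:ident}
This section and the next concern the scope of the assumptions, and are not used in the proof. Each of the following two conditions, required for every $\delta>0$, implies (A3).

\paragraph{The premise of Laplace's method.}
Suppose that there are $c_\delta>0$ and sets $A_n$, with $P(r\notin A_n|x)$ negligible, on which $f(r|y)\le e^{-c_\delta n}f(r|x)$ for all $|y-x|>\delta$. Integrating over $A_n$ gives $P(r\in A_n|y)\le e^{-c_\delta n}$, and thus (A3).

\paragraph{Separated signals with limited capacity.}
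Suppose that, for some $c_\delta>0$,
\[
\sum_i\Big(1-\int\sqrt{f_i(r_i|x)f_i(r_i|y)}\D r_i\Big)\ge c_\delta n\qquad\text{for all }|y-x|>\delta .
\]
Suppose also that $f$ is $C^1$ in $y$, and that $\int_{|y-x|\le\Lambda}\sqrt{I(y)}\D y$ is bounded by a polynomial in $n$ and $\Lambda$. The last condition holds under the capacity constraint $\int\sqrt{I}=O(\sqrt n)$ used in Ref.~\cite{PW}.

We use a standard covering argument \cite{LeCam}. By the Cauchy--Schwarz inequality, $\int|\partial_yf(r|y)|\D r\le\sqrt{I(y)}$. The set $\{\delta<|y-x|\le n^k\}$ therefore contains polynomially many points $y_j$ such that, for each $y$ in the set, $f(\cdot|y)$ is within $n^{-k}$ of some $f(\cdot|y_j)$ in $L^1$. Let $A_n=\{r: f(r|x)\ge f(r|y_j)\text{ for all }j\}$. Each of these comparisons errs, under $x$ or under $y_j$, with probability at most $\int\sqrt{f(r|x)f(r|y_j)}\D r\le e^{-c_\delta n}$. Thus $P(r\notin A_n|x)$ is negligible, and $P(r\in A_n|y)\le e^{-c_\delta n}+n^{-k}$ throughout the set. The stimuli with $|y-x|>n^k$ have prior mass $O(n^{-2k})$, by (A2). This proves (A3).

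The Gaussian encodings simulated in Ref.~\cite{PW} are of this second kind. With noise $\nu=n^{-1/2}$, they are equivalent to $n$ signals $r_i\sim N(\mu(y),1)$, where $\mu$ is smooth and bounded, and $\mu'>0$. With their Gaussian prior, they also satisfy (A1) and (A2).

\section{The global conditions cannot be omitted}\label{sec:counter}
Let the prior be standard normal, $r_i\sim N(y^2,1)$, and $x=1$. Conditions (A1) and (A2) hold, with $I(x)=4n$. But the posterior is symmetric, so $\hat x=0$ and the bias is $-1$ for every $n$. Some identifiability condition is therefore needed.

Next, let $\pi(y)=\frac12(1+y^2)^{-3/2}$, which has finite moments of every order in $(0,2)$. Let $f_1(r_1|y)=\frac12\varphi(r_1-y)+\frac12\pi(r_1)$, where $\varphi$ is the standard normal density, and let $r_i\sim N(\arctan y,1)$ for $i\ge2$. Then $M_1$ is bounded, and the average of the other signals provides the sets in (A3). All assumptions hold except the moment of the prior. Fix $r_2,\dots,r_n$. Their likelihood, $h(y)$, is bounded and has a limit $h_\infty>0$ as $y\to+\infty$. By dominated convergence,
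\[
\frac{\hat x}{r_1}\longrightarrow\frac{h_\infty}{h_\infty+\int\pi(y)h(y)\D y}>0\qquad\text{as }r_1\to+\infty .
\]
Since $f_1(r_1|x)\ge\pi(r_1)/2$, we have $\E\hat x^2=\infty$ for every $n$. Thus a moment of order $s<2$ does not suffice, whereas the theorem allows any $s>2$ when the signals have enough moments.

\end{document}
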